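# When Does Augmentation Hurt? Comparing Effective Ranks at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on transformed copies of the data is the standard way to give a model a known symmetry. Lawrence et al. (2026) showed that this can increase the variance of over-parameterized least squares even when the labels are exactly invariant. Their theorem concerns a covariance with two distinct eigenvalues, infinitely many samples, and infinitely strong correlation between invariant and non-invariant features. We remove these three restrictions. For Gaussian data with arbitrary covariance, we prove that augmentation strictly increases the expected ridgeless variance whenever passing to invariant features increases none of the effective ranks of the covariance. This holds at every sample size $2\le n\le d_0-2$, where $d_0$ is the number of invariant features. We also prove that the effect can always be undone. For every covariance, raising the ridge parameter by $1/n$ times the energy of the non-invariant features makes the augmented variance at most the unaugmented one, and no smaller multiple suffices. Both results follow from a general theorem: the expected variance of ridge regression is monotone in the effective ranks, with no constants or error terms. In the model of Lawrence et al., we find the exact condition on the dimensions under which augmentation increases the variance at all sample sizes and correlation strengths.

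## 1 Introduction

When a target function is invariant under a group $G$, data augmentation removes directions in which a model could only fit noise. One therefore expects it to lower the variance. Results of this kind are known when the input distribution is also invariant (Chen et al., 2020; Elesedy & Zaidi, 2021).

Lawrence et al. (2026) found that common benchmarks are far from invariant in distribution, and studied the consequences for linear regression. Augmentation always helps under-parameterized least squares. Their main theorem (their Theorem 2) shows that it can hurt in the over-parameterized regime. It concerns a *minimal model* with $d_c$ strong modes that couple invariant and non-invariant features, on top of a white background of variance $\sigma_w$. Let $\gamma_c,\gamma_0,\gamma$ be the limiting numbers of coupling modes, invariant features and features per sample. As $n\to\infty$ and then $\sigma_w\to0$, augmentation has the larger variance if $\gamma_c<1$. For $\gamma_c>1$, the same conclusion is stated under the condition $\gamma_0-\gamma_c/2<1/2$. Since $\gamma_0\ge\gamma_c$, that condition cannot be met as printed.

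This leaves open which property of a general covariance causes the effect, whether it occurs at a given finite sample size, and how to avoid it. Asymptotic risk formulas cannot fully settle these questions, because the gap between the two estimators may be smaller than the approximation error. We work with exact expectations instead. Our contributions are the following.

- We give a criterion, for any covariance and any compact group, under which augmentation strictly increases the ridgeless variance at every sample size $2\le n\le d_0-2$ (Theorem 1(i)).
- We give a ridge correction that removes the increase for every covariance, and show that its constant is optimal (Theorem 1(ii)).
- We derive both from a monotonicity theorem for ridge regression (Theorem 2). Its proof uses exact formulas for the ridgeless risk and for the gradient of the variance (Theorem 3).
- We show that the criterion is sharp in the minimal model, where the threshold is $\gamma_0-\gamma_c/2\le\gamma/2$. We also find the signal-to-noise ratio at which the comparison of total risks reverses under strong correlations (Theorem 4).

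## 2 Proposed Criterion

Let a compact group $G\le O(d)$ act on $\mathbb R^d$. Let $V_0$ be the space of invariant vectors, of dimension $1\le d_0<d$, and let $P_0=\mathbb E_g[g]$ be the orthogonal projection onto it. The inputs have covariance $\Sigma\succ0$, which need not commute with $G$. We write $\Sigma_0$ for $P_0\Sigma P_0$ viewed as an operator on $V_0$.

For a covariance with eigenvalues $a_1\ge\dots\ge a_d>0$, a sample size $n$ and a ridge parameter $\lambda\ge0$, the *effective ranks* are

$$r_k(\Sigma,\lambda)=\frac{n\lambda+\sum_{i>k}a_i}{a_{k+1}},\qquad 0\le k<d .$$

They were introduced in this context by Bartlett et al. (2020) and Tsigler & Bartlett (2023). For $k\ge d$ we set $r_k=0$ if $\lambda=0$, and $r_k=\infty$ if $\lambda>0$. We abbreviate $r_k(\Sigma)=r_k(\Sigma,0)$. Our criterion is

$$r_k(\Sigma_0)\le r_k(\Sigma)\qquad\text{for all }0\le k<d_0. \tag{C}$$

**Interpretation of (C).** The number $r_k$ measures how many directions are available to absorb noise once the top $k$ are set aside. Condition (C) says that the invariant features offer no more such directions than the full feature set, at any depth $k$. It involves neither the labels nor the sample size. If the normalized spectrum is read as a probability distribution on the indices, then $1/r_k$ is its hazard rate, and (C) is the hazard rate order (Shaked & Shanthikumar, 2007).

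**The discarded energy.** Our ridge correction uses the scalar

$$\tau=\operatorname{Tr}\Sigma-\operatorname{Tr}\Sigma_0=\tfrac12\,\mathbb E_{x,g}\|x-gx\|^2 ,$$

which can be estimated from unlabeled inputs and their augmentations.

## 3 Related Work

**Benefits and costs of invariance.** Chen et al. (2020), Elesedy & Zaidi (2021) and Mei et al. (2021) quantify gains from invariance for invariant or nearly invariant inputs. Lin et al. (2024) analyze augmentation as spectral regularization. Morisset et al. (2026) give deterministic equivalents for general augmentation schemes, with error bounds that require a positive ridge. The closest work is Lawrence et al. (2026), whose setting and minimal model we adopt.

**Effective ranks and implicit regularization.** Bartlett et al. (2020) and Tsigler & Bartlett (2023) control the variance through effective ranks up to constant factors. Hastie et al. (2022) and Cheng & Montanari (2024) give sharp approximations. Recent work studies the stability of benign overfitting under changes of covariance (Laitinen Imanov et al., 2026) and under the fusion of feature blocks (Liu & Xia, 2026). It is known that whitened features minimize the variance of interpolation (Muthukumar et al., 2020), which is the extreme case of Theorem 2. We are not aware of an earlier exact ordering of two general spectra. The idea that many weak features act as a ridge penalty appears in Kobak et al. (2020), and we use it in Lemma 4.

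**Exact formulas.** Dereziński et al. (2020) compute the parameter error exactly for a determinantal surrogate of the i.i.d. design. Marzetta et al. (2011) compute the expected trace of the inverse Gram matrix for complex Gaussian data. Recher et al. (2012) express the eigenvalue density of a real correlated Wishart matrix as a twofold integral. Our integrals are of the same type, and Lemmas 1 and 2 are standard random matrix devices. The main new step is the signed gradient identity (3) and the ordering it implies.

## 4 Theory: Invariant Regression at Finite Sample Size

Let $y_i=x_i^\top\beta+\epsilon_i$ for $i\le n$, with independent $x_i\sim\mathcal N(0,\Sigma)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$. Throughout, $\beta\in V_0$, $\sigma>0$ and $n\ge2$. Let $X$ have rows $x_i^\top$ and put $K=XX^\top$. The ridge estimator is $\hat\beta_\lambda=X^\top(K+n\lambda I)^{-1}y$, and $\hat\beta$ is its limit as $\lambda\downarrow0$.

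The augmented estimator $\hat\beta_{\lambda,\mathrm{inv}}$ minimizes $\frac1n\sum_i\mathbb E_g(y_i-b^\top gx_i)^2+\lambda\|b\|^2$, and $\hat\beta_{\mathrm{inv}}$ is its ridgeless limit. As Lawrence et al. observe, this is ridge regression on the features $P_0x_i$. Indeed, each loss term equals $(y_i-b^\top P_0x_i)^2$ plus a nonnegative quadratic form in $(I-P_0)b$.

The risk $R_X=\mathbb E_\epsilon\|\hat\beta_\lambda-\beta\|_\Sigma^2$ splits into the bias $B_X=\|\mathbb E_\epsilon\hat\beta_\lambda-\beta\|_\Sigma^2$ and the variance $V_X$. Define

$$\mathcal V(\Sigma,\lambda)=\mathbb E\operatorname{Tr}\big[(K+n\lambda I)^{-2}X\Sigma X^\top\big],\qquad \mathcal V(\Sigma)=\mathcal V(\Sigma,0).$$

Then $\mathbb EV_X(\hat\beta_\lambda)=\sigma^2\mathcal V(\Sigma,\lambda)$ and $\mathbb EV_X(\hat\beta_{\lambda,\mathrm{inv}})=\sigma^2\mathcal V(\Sigma_0,\lambda)$. The theorems below are proved in Appendix A.

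### 4.1 Arbitrary covariances

**Theorem 1.** *Let $G$ and $\Sigma\succ0$ be arbitrary.*

*(i) If (C) holds, then for every $2\le n\le d_0-2$,*
$$\mathbb EV_X(\hat\beta_{\mathrm{inv}})>\mathbb EV_X(\hat\beta).$$

*(ii) Whether or not (C) holds, for every $n\ge2$ and every $\lambda\ge0$,*
$$\mathbb EV_X(\hat\beta_{\lambda+\tau/n,\,\mathrm{inv}})\le\mathbb EV_X(\hat\beta_\lambda).$$
*For each $n$, $\lambda$ and $0\le c<1$, this fails for some $G$ and $\Sigma$ if $\tau$ is replaced by $c\tau$.*

The range of $n$ in (i) stops at $d_0-2$ because the augmented ridgeless variance has infinite mean when $|n-d_0|\le1$. Part (ii) limits what the discarded features can do. However they correlate with the invariant ones, they reduce the variance by no more than a ridge penalty of the same total energy.

Both parts follow from a statement in which no group appears.

**Theorem 2.** *Let $\Sigma,\Sigma'$ be positive definite, of any dimensions, and let $\lambda,\lambda'\ge0$. Assume that a covariance paired with a zero ridge has dimension at least $n+2$. If $r_k(\Sigma,\lambda)\le r_k(\Sigma',\lambda')$ for all $k\ge0$, then*
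$$\mathcal V(\Sigma,\lambda)\ge\mathcal V(\Sigma',\lambda').$$
*If $\lambda=\lambda'=0$, the inequality is strict unless all the effective ranks agree.*

By strictness, a single effective rank decides the ridgeless comparison when all the others agree.

The effective-rank order cannot be weakened to majorization of the normalized spectra. For $3\le n\le d-2$, the spectrum $(1,\varepsilon,\dots,\varepsilon)$ majorizes any fixed positive spectrum once $\varepsilon$ is small, and its variance stays bounded by (10) below. In contrast, the variance of $I_n\oplus\eta I_{d-n}$ is arbitrarily large for small $\eta$, by Fatou's lemma.

### 4.2 The exact ridgeless risk

Work in an eigenbasis of $\Sigma$. For $s,t>0$ put

$$q_i(s)=\frac1{1+sa_i},\qquad p_i(s)=1-q_i(s),\qquad \delta_i=p_i(s)-p_i(t).$$

Let $e_m^{i}$ and $e_m^{ij}$ be the elementary symmetric polynomials of degree $m$ in the eigenvalues, omitting $a_i$, or both $a_i$ and $a_j$. Put $\pi_i=a_ie^i_{n-1}$. Finally, define

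$$\langle f\rangle=\frac{n-1}{8}\int_0^\infty\!\!\int_0^\infty f\,w\,ds\,dt,\qquad w=|s-t|\,(st)^{(n-3)/2}\prod_{i=1}^d\sqrt{q_i(s)q_i(t)} .$$

**Theorem 3.** *For $2\le n\le d-2$, any $\Sigma\succ0$ and any $\beta$,*

$$1+\mathcal V(\Sigma)=\sum_i\pi_i\langle q_i(s)\rangle, \tag{1}$$

$$\mathbb EB_X(\hat\beta)=\sum_j\beta_j^2b_j,\qquad b_j=\sum_{i\ne j}a_ia_je^{ij}_{n-1}\langle q_i(s)q_j(t)\rangle, \tag{2}$$

$$a_j\frac{\partial\mathcal V}{\partial a_j}=\frac14\sum_i(\pi_j-\pi_i)\langle\delta_i\delta_j\rangle. \tag{3}$$

Every term of (3) has a known sign, because $\delta_i\delta_j\ge0$ and $\pi_j-\pi_i=(a_j-a_i)e^{ij}_{n-1}$. This is what makes an exact comparison possible.

Applied to $\Sigma$ and to $\Sigma_0$, formulas (1) and (2) give the gaps

$$\Delta_V=\mathbb EV_X(\hat\beta_{\mathrm{inv}})-\mathbb EV_X(\hat\beta),\qquad \Delta_B=\mathbb EB_X(\hat\beta_{\mathrm{inv}})-\mathbb EB_X(\hat\beta)$$

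for every instance with $n\le d_0-2$. Under (C), augmentation therefore has the larger expected total risk exactly when $\sigma^2$ exceeds the explicit number $-\Delta_B/(\mathcal V(\Sigma_0)-\mathcal V(\Sigma))$.

### 4.3 The minimal model

Let $1\le d_c<\min(d_0,d-d_0)$ and $0<\sigma_w\le\sigma_c$. Take orthonormal vectors $v_{0,k}\in V_0$ and $v_{\perp,k}\in V_0^\perp$. The minimal model of Lawrence et al. is

$$\Sigma=\sigma_wI+(\sigma_c-\sigma_w)\sum_{k\le d_c}u_ku_k^\top,\qquad u_k=\frac{v_{0,k}+v_{\perp,k}}{\sqrt2}.$$

Write $\|\beta_c\|^2=\sum_{k\le d_c}(v_{0,k}^\top\beta)^2$. In the limits below, everything except $\sigma_w$ is fixed.

**Theorem 4.** *In the minimal model, let $2\le n\le d_0-2$.*

*(i) If $\dfrac{d_0-d_c}{d-d_c}\le\dfrac{\sigma_c+\sigma_w}{2\sigma_c}$, then $\Delta_V>0$.*

*(ii) If $n\ge d_c+2$, then as $\sigma_w\to0$ both expected biases vanish and*
$$\Delta_V\to\sigma^2\frac{(n-1)(n-d_c)(d-d_0)}{(n-d_c-1)(d_0-n-1)(d-n-1)}>0 .$$

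*(iii) If $n\le d_c-4$, then as $\sigma_w\to0$,*
$$\Delta_V=\frac{2\sigma^2n(d_c-1)(d+d_c-2d_0)}{(d_c-n)(d_c-n-1)(d_c-n-3)}\cdot\frac{\sigma_w}{\sigma_c}+o(\sigma_w),$$
$$\Delta_B=-\frac{\|\beta_c\|^2}{2}\Big(\frac n{d_c}+\frac n{d_c-n-1}\Big)\sigma_w+o(\sigma_w).$$

*Consequently, for $d_c\ge6$, augmentation increases the expected variance for all $2\le n\le d_0-2$ and all $\sigma_w\in(0,\sigma_c]$ if and only if $2d_0\le d+d_c$.*

In proportional notation the threshold is $\gamma_0-\gamma_c/2\le\gamma/2$. Part (i) includes the critical case $n=d_c$, which the earlier theorem omits. It also covers the dimensions simulated by Lawrence et al. ($n=100$, $d=500$, $d_0=200$, $d_c=50$) at every $\sigma_w$. Part (ii) is a finite-sample form of their first case.

Part (iii) shows that when the coupling modes outnumber the samples, the bias gap has the same order as the variance gap. For small $\sigma_w$, augmentation has the larger expected total risk if

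$$\frac{\sigma_c\|\beta_c\|^2}{\sigma^2}<\frac{4d_c(d_c-1)(d+d_c-2d_0)}{(d_c-n)(d_c-n-3)(2d_c-n-1)},$$

and the smaller one if the reverse strict inequality holds.

## 5 Examples

We check (C) for two families outside the minimal model, and then relax the Gaussian assumption.

**Steeper invariant spectra.** Let $a_i^0$ be the ordered eigenvalues of $\Sigma_0$, and suppose $a_i^0/a_i$ is nonincreasing for $i\le d_0$. Then $a^0_i/a^0_{k+1}\le a_i/a_{k+1}$ for $k<i\le d_0$, and summing over $i$ gives (C). This includes power laws $a_i\propto i^{-\alpha}$ and $a_i^0\propto i^{-\alpha'}$ with $\alpha'\ge\alpha$.

**Unequal coupling modes.** Let $\Sigma=\sigma_wI+\sum_{k\le d_c}\ell_ku_ku_k^\top$, with arbitrary strengths $\ell_1\ge\dots\ge\ell_{d_c}>0$ and $u_k=\sqrt{c_k}\,v_{0,k}+\sqrt{1-c_k}\,v_{\perp,k}$. Suppose $1\ge c_1\ge\dots\ge c_{d_c}\ge d_0/d$. For $k<d_c$ we have $d_0-k\le c_{k+1}(d-k)$, so

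$$r_k(\Sigma_0)=\frac{\sum_{i>k}c_i\ell_i+(d_0-k)\sigma_w}{c_{k+1}\ell_{k+1}+\sigma_w}\le\frac{c_{k+1}\big(\sum_{i>k}\ell_i+(d-k)\sigma_w\big)}{c_{k+1}(\ell_{k+1}+\sigma_w)}=r_k(\Sigma).$$

For $d_c\le k<d_0$ the two ranks are $d_0-k<d-k$. Hence (C) holds.

**Elliptical inputs.** Let $x=\xi\Sigma^{1/2}u$, with $u$ uniform on the unit sphere and $\xi>0$ independent of $u$. Assume $\mathbb E\xi^2=d$ and $\mathbb E\xi^{-2}<\infty$. For a matrix of full row rank, multiplying row $i$ by $\xi_i$ divides column $i$ of the pseudoinverse by $\xi_i$ and leaves the row space unchanged. So both expected ridgeless biases keep their Gaussian values, and both expected variances are multiplied by $(d-2)\mathbb E\xi^{-2}$. Theorem 1(i) therefore holds for all these distributions.

## 6 Conclusion

Augmentation increases the variance of interpolation, at finite sample size, whenever it lowers the effective ranks. An explicit ridge correction removes the increase for every covariance.

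The results have limits. Condition (C) is not necessary at a particular sample size, as Theorem 4(ii) shows, and instances outside it must be decided with Theorem 3. Theorem 1(ii) controls only the variance, and the added ridge can increase the bias. We also treat only linear models with full augmentation. Whether Theorem 2 extends to non-elliptical features remains open.

## References

- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- S. Chen, E. Dobriban, J. Lee. A group-theoretic framework for data augmentation. *JMLR*, 2020.
- C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
- M. Dereziński, F. Liang, M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*, 2020.
- B. Elesedy, S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.
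- T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
- D. Kobak, J. Lomond, B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.
- O. Y. Laitinen Imanov, R. I. Turhan, I. Jafarli. A transport geometry of benign overfitting. arXiv:2604.08625, 2026.
- H. Lawrence, E. Hofgard, V. Portilheiro, Y. Chen, T. Smidt, R. Walters. To augment or not to augment? Diagnosing distributional symmetry breaking. *ICLR*, 2026. arXiv:2510.01349.
- C.-H. Lin, C. Kaushik, E. Dyer, V. Muthukumar. The good, the bad and the ugly sides of data augmentation. *JMLR*, 2024.
- H. Liu, X. Xia. Benign overfitting under heterogeneous input fusion. arXiv:2610.09340, 2026.
- T. Marzetta, G. Tucci, S. Simon. A random matrix-theoretic approach to handling singular covariance estimates. *IEEE Trans. Inf. Theory*, 2011.
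- S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.
- L. Morisset, A. Durmus, A. Hardy. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290, 2026.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. *IEEE JSAIT*, 2020.
- C. Recher, M. Kieburg, T. Guhr, M. Zirnbauer. Supersymmetry approach to Wishart correlation matrices: exact results. *J. Stat. Phys.*, 2012.
- M. Shaked, J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.
- A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.
- D. von Rosen. Moments for the inverted Wishart distribution. *Scand. J. Statist.*, 1988.

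## A Theory

The proofs are arranged as follows.

- A.1 sets up the double integral.
- A.2–A.4 prove Theorem 3. The bias formula of A.4 is not needed for Theorems 1 and 2.
- A.5 proves Theorem 2, and A.6 deduces Theorem 1.
- A.7 proves Theorem 4.

### A.1 Two integration identities

In A.1–A.4 we take $\Sigma=\operatorname{diag}(a_1,\dots,a_d)$ and $2\le n\le d-2$. We write $\partial_j=\partial/\partial a_j$, $a^S=\prod_{i\in S}a_i$, and

$$\rho(s)=\sum_ip_i(s),\qquad\theta_i=q_i(s)q_i(t).$$

Note that $\delta_i=a_i(s-t)\theta_i$.

The weight $w$ is symmetric in $(s,t)$, so antisymmetric integrands contribute zero. Both $w$ and $w(s+t)/|s-t|$ are integrable. Indeed, $s+t\le(1+s)(1+t)$, and the function $(1+s)s^{(n-3)/2}\prod_i\sqrt{q_i(s)}$ is $O(s^{-1/2})$ at $0$ and $O(s^{-3/2})$ at $\infty$.

This bound is locally uniform in $a$, which justifies differentiating under the integral below. It also allows dominated convergence as some $a_i\to0$, provided $n+2$ eigenvalues stay bounded away from zero.

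Let $\mathbb E_{s,t}$ denote expectation when the covariances of $x_1$ and $x_2$ are changed to $\operatorname{diag}(a_iq_i(s))$ and $\operatorname{diag}(a_iq_i(t))$. The other rows keep their law, and all rows remain independent.

**Lemma 1.** *If $F\ge0$ and $F(OX)=F(X)$ for all $O\in O(n)$, then*
$$\mathbb E\frac{F(X)}{\det K}=\frac{\langle\mathbb E_{s,t}F\rangle}{(n-1)!}.$$

*Proof.* Insert

$$\frac1{\det K}=(2\pi)^{-n}\int_{\mathbb R^{n\times2}}e^{-\|X^\top U\|_F^2/2}\,dU$$

and apply Tonelli's theorem. Let $s,t$ be the eigenvalues of $U^\top U$. By the invariance of $F$ and of the law of $X$, we may assume $UU^\top=\operatorname{diag}(s,t,0,\dots,0)$. The inner expectation is then

$$\mathbb E\big[Fe^{-(s\|x_1\|^2+t\|x_2\|^2)/2}\big]=\prod_i\sqrt{q_i(s)q_i(t)}\;\mathbb E_{s,t}F .$$

For a standard Gaussian $U$, the unordered eigenvalues of $U^\top U$ have density $c_n|s-t|(st)^{(n-3)/2}e^{-(s+t)/2}$ (Muirhead, 1982, §3.2). Hence $(2\pi)^{-n}dU$ pushes forward to $c_n|s-t|(st)^{(n-3)/2}ds\,dt$. Substituting $s=2ru$ and $t=2r(1-u)$ gives

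$$c_n^{-1}=2^n(n-1)!\int_0^1|2u-1|\,(u(1-u))^{(n-3)/2}du=8(n-2)!.\qquad\square$$

We evaluate $\mathbb E_{s,t}$ with the Cauchy–Binet formula. If $Y\in\mathbb R^{m\times d}$ has independent centered entries, then expanding each squared minor gives

$$\mathbb E\det YY^\top=\sum_{\phi:[m]\to[d]\text{ injective}}\ \prod_{k=1}^m\mathbb EY_{k,\phi(k)}^2 . \tag{4}$$

**Lemma 2.** *If $f(s,t)$ is smooth, and $f$ and $s\partial_sf$ are bounded, then*
$$\big\langle(\rho(s)-n)f\big\rangle=\Big\langle2s\,\partial_sf+\frac{s+t}{s-t}f\Big\rangle .$$
*The same holds with the roles of $s$ and $t$ exchanged.*

*Proof.* For fixed $t$, the function $s\mapsto sfw$ is locally Lipschitz on $(0,\infty)$ and tends to zero at both ends. For $s\ne t$,

$$2\,\partial_s(sfw)=\Big[2s\,\partial_sf+\Big(\frac{s+t}{s-t}+n-\rho(s)\Big)f\Big]w .$$

Integrate over $s$ and $t$. $\square$

### A.2 The variance formula

Let $Q$ project onto the orthogonal complement of $x_2,\dots,x_n$, and put $u=Qx_1$. The first column of $X^\top K^{-1}$ is $u/\|u\|^2$. By exchangeability of the rows,

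$$\mathcal V=n\,\mathbb E\frac{u^\top\Sigma u}{\|u\|^4}.$$

Given $Q$, the vector $u$ is a nondegenerate Gaussian with covariance $Q\Sigma Q$ on a space of dimension $d-n+1\ge3$. Gaussian integration by parts therefore applies to the field $u/\|u\|^2$ (Stein, 1981), and gives

$$1+2\,\mathbb E\frac{u^\top\Sigma u}{\|u\|^4}=\mathbb E\frac{\operatorname{Tr}Q\Sigma Q}{\|u\|^2}.$$

Let $x\sim\mathcal N(0,\Sigma)$ be independent of $X$, and let $K^{(k)}$ be the Gram matrix with $x_k$ replaced by $x$. Since $\det K^{(1)}/\det K=\|Qx\|^2/\|u\|^2$, we obtain

$$n+2\mathcal V=\mathbb E\frac{\sum_{k=1}^n\det K^{(k)}}{\det K}.$$

The numerator is the trace of the leading $n\times n$ block of the adjugate of the Gram matrix of $(x_1,\dots,x_n,x)$. It is thus invariant under $X\mapsto OX$, and Lemma 1 applies after averaging over $x$.

Put $A(s)=\sum_i\pi_iq_i(s)$. By (4),

$$\mathbb E_{s,t}\det K^{(1)}=(n-1)!\,A(t),\qquad\mathbb E_{s,t}\det K^{(2)}=(n-1)!\,A(s).$$

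For $k\ge3$ we have $\mathbb E_{s,t}\det K^{(k)}=\mathbb E_{s,t}\det K$. Each such term contributes $1$, by Lemma 1 with $F=\det K$. Therefore $n+2\mathcal V=n-2+2\langle A(s)\rangle$, which is (1). $\square$

### A.3 The gradient identity

Fix $j$. Write $p,q$ for $p_j(s),q_j(s)$, and $\tilde p,\tilde q$ for $p_j(t),q_j(t)$. We use

$$p=a_jsq,\qquad s\,\partial_sp=pq,\qquad\partial_j(a_jq)=q^2,\qquad\frac{s+t}{s-t}\,\delta_j=p\tilde q+q\tilde p .$$

Since $a_j\partial_jw=-\frac12(p+\tilde p)w=(\frac12\delta_j-p)w$, differentiating (1) gives

$$a_j\partial_j\mathcal V=\big\langle a_j\partial_jA(s)-pA(s)\big\rangle+\tfrac12\big\langle\delta_jA(s)\big\rangle. \tag{5}$$

The factor $\delta_j$ is antisymmetric, and $A(s)-A(t)=-\sum_i\pi_i\delta_i$. So the second term of (5) equals $-\frac14\sum_i\pi_i\langle\delta_i\delta_j\rangle$.

For the first term, define

$$A_m(s)=\sum_{|S|=m,\ j\notin S}a^S\sum_{i\in S}q_i(s),$$

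which does not depend on $a_j$. Then $A=A_n+a_jA_{n-1}+\pi_jq$, and hence

$$a_j\partial_jA-pA=a_jq\,(A_{n-1}-sA_n)+\pi_jq(q-p).$$

Using $sa_iq_i(s)=p_i(s)$ and writing $T=S\setminus\{i\}$,

$$sA_n=\sum_{|T|=n-1,\ j\notin T}a^T\sum_{i\notin T\cup\{j\}}p_i(s)=e^j_{n-1}\big(\rho(s)-n+q\big)+A_{n-1}.$$

It follows that

$$a_j\partial_jA-pA=-\pi_j\,q\,\big(\rho(s)-n+p\big). \tag{6}$$

Now apply Lemma 2 with $f=q$ and with $f=\delta_j$. After symmetrizing in $(s,t)$, the two results are

$$\big\langle q(\rho(s)-n)\big\rangle=-\big\langle2pq+\tfrac12(p\tilde q+q\tilde p)\big\rangle,\qquad\tfrac12\sum_i\langle\delta_i\delta_j\rangle=\big\langle2pq+p\tilde q+q\tilde p\big\rangle .$$

By (6), the first term of (5) therefore equals

$$\pi_j\big\langle pq+\tfrac12(p\tilde q+q\tilde p)\big\rangle=\tfrac14\pi_j\sum_i\langle\delta_i\delta_j\rangle .$$

Adding the two terms proves (3). $\square$

### A.4 The bias formula

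Let $\Pi$ project onto the null space of $X$, and let $x$ be an independent test point. The expected bias is $\mathbb E(\beta^\top\Pi x)^2$. Flipping the sign of one coordinate in $x$ and in all rows of $X$ shows that $\Pi x$ has a diagonal second moment matrix. So the expected bias is $\sum_j\beta_j^2b_j$ with $b_j=\mathbb E(\Pi x)_j^2$.

Write $X=Z\Sigma^{1/2}$ and $x=\Sigma^{1/2}z$. Then

$$\|\Pi x\|^2=\min_{\alpha\in\mathbb R^n}\sum_ia_i\,(z-Z^\top\alpha)_i^2 . \tag{7}$$

The minimizer is almost surely unique and smooth in $a$, so $a_j\partial_j\|\Pi x\|^2=(\Pi x)_j^2\le\|x\|^2$. Setting $\mathcal E=\mathbb E\|\Pi x\|^2$, we get

$$b_j=a_j\partial_j\mathcal E,\qquad\sum_jb_j=\mathcal E. \tag{8}$$

The quantity $\|\Pi x\|^2$ is the Gram determinant of $(x_1,\dots,x_n,x)$ divided by $\det K$. Lemma 1 and (4) thus give

$$\mathcal E=\langle N\rangle,\qquad N=\sum_{|S|=n+1}a^S\sum_{i,l\in S,\ i\ne l}q_i(s)q_l(t).$$

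Keep the notation of A.3. Let $N_m$ be the same sum taken over the sets with $|S|=m$ and $j\notin S$. Then

$$N=N_{n+1}+a_jN_n+a_jqA_n(t)+a_j\tilde qA_n(s).$$

Since $N$ is symmetric in $(s,t)$,

$$b_j=\langle a_j\partial_jN-\tilde pN\rangle=a_j\Big\langle\tilde q\,(N_n-tN_{n+1})+q(q-\tilde p)A_n(t)+\tilde q(\tilde q-\tilde p)A_n(s)\Big\rangle .$$

The regrouping used for $sA_n$ in A.3 now gives

$$tN_{n+1}=N_n+\sum_{i\ne j}a_ie^{ij}_{n-1}\,q_i(s)\big(\rho(t)-n-\tilde p+q_i(t)\big).$$

Substitute this, exchange $s$ and $t$ in the term containing $A_n(t)$, and use $A_n(s)=\sum_{i\ne j}a_ie^{ij}_{n-1}q_i(s)$. The result is

$$b_j=\sum_{i\ne j}a_ia_je^{ij}_{n-1}\Big\langle q_i(s)\tilde q\,\big[2\tilde q-p-q_i(t)-(\rho(t)-n)\big]\Big\rangle .$$

By Lemma 2 in the variable $t$, with $f=q_i(s)\tilde q$, we may replace $\rho(t)-n$ by $-2\tilde p+\frac{t+s}{t-s}$. The square bracket becomes $1+q-q_i(t)-\frac{t+s}{t-s}$. Its first term gives (2). The remaining terms give the integrand

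$$\theta_i\theta_j\Big[ta_i-sa_j-\frac{t+s}{t-s}(1+ta_i)(1+sa_j)\Big].$$

Adding this bracket to its image under $s\leftrightarrow t$ gives $(s+t)(a_i-a_j)-(s+t)(a_i-a_j)=0$. The integrand is therefore antisymmetric and contributes nothing. This completes the proof of Theorem 3. $\square$

### A.5 Proof of Theorem 2

The first lemma says that the variance does not increase when mass is moved from one eigenvalue to all later ones, in proportion to their sizes.

**Lemma 3.** *Let $a_1\ge\dots\ge a_d>0$ and $2\le n\le d-2$. For every $j<d$,*
$$\sum_{i>j}a_i\,(\partial_j\mathcal V-\partial_i\mathcal V)\ge0,$$
*with strict inequality if $a_j>a_d$.*

*Proof.* By (3), $\partial_i\mathcal V=\langle h_i\rangle$, where

$$h_i=\omega\,\theta_i(\pi_i-\bar\pi),\qquad\omega=\tfrac14(s-t)^2\sum_la_l\theta_l,\qquad\bar\pi=\frac{\sum_la_l\theta_l\pi_l}{\sum_la_l\theta_l}.$$

We prove the inequality for $(h_i)$ at each fixed $s\ne t$. There $\omega>0$ and $\sum_ia_ih_i=0$. The sequence $\theta_i$ is positive and nondecreasing. The sequence $\pi_i$ is nonincreasing, because $\pi_j-\pi_i=(a_j-a_i)e^{ij}_{n-1}$ and $e^{ij}_{n-1}>0$.

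Suppose $\pi_j>\bar\pi$. Then $h_i>0$ for all $i\le j$. Hence $\sum_{i>j}a_ih_i<0<h_j$, and the inequality is strict.

Suppose instead $\pi_j\le\bar\pi$. For each $i>j$,

$$h_i\le\omega\,\theta_i(\pi_j-\bar\pi)\le\omega\,\theta_j(\pi_j-\bar\pi)=h_j .$$

The first inequality is strict for $i=d$ if $a_j>a_d$. Integrating over $(s,t)$ proves the lemma. $\square$

**Effective ranks as coordinates.** Both $\mathcal V(\Sigma)$ and $r_k(\Sigma)$ are scale invariant, so normalize the trace to one. The spectrum is then recovered from its effective ranks by

$$a_{k+1}=\frac1{r_k}\prod_{l<k}\Big(1-\frac1{r_l}\Big).$$

In particular $a_{k+2}/a_{k+1}=(r_k-1)/r_{k+1}$. Ordered positive spectra of length $d$ and trace one therefore correspond exactly to the convex set

$$\mathcal R_d=\{\,r:\ r_{d-1}=1,\quad 1<r_k\le1+r_{k+1}\ \text{ for }0\le k\le d-2\,\}.$$

Fix $k\le d-2$ and put $j=k+1$. The derivative $\partial a_i/\partial r_k$ is zero for $i<j$. It equals $-a_j/r_k$ for $i=j$, and $a_i/(r_k(r_k-1))$ for $i>j$. Since $\sum_{i>j}a_i=(r_k-1)a_j$, Lemma 3 gives, at every point of $\mathcal R_d$,

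$$\frac{\partial\mathcal V}{\partial r_k}=-\frac1{r_k(r_k-1)}\sum_{i>j}a_i\,(\partial_j\mathcal V-\partial_i\mathcal V)\le0. \tag{9}$$

The inequality is strict when $a_j>a_d$, that is, when $r_k<d-k$.

**The ridgeless case.** Let $\lambda=\lambda'=0$. Write $d,d'$ for the dimensions and $r,r'$ for the effective ranks. The hypothesis forces $d\le d'$. For $0<\eta\le1$ define

$$r_k^\eta=(1-\eta)r_k+\eta r'_k\quad(k<d),\qquad r_k^\eta=r'_k\quad(d\le k<d').$$

We check that $r^\eta\in\mathcal R_{d'}$. The last entry is $1$. The other entries exceed $1$, since $r_k\ge1$ for $k<d$ and $r'_k>1$ for $k\le d'-2$. The constraints $r^\eta_k\le1+r^\eta_{k+1}$ hold by convexity for $k\le d-2$, and are those of $r'$ for $k\ge d$. If $d<d'$, the remaining constraint follows from $r^\eta_{d-1}\le r'_{d-1}\le1+r'_d$.

By (9), $\mathcal V$ is nonincreasing along this path. If $r_k<r'_k$ for some $k<d$, then $r_k^\eta<d'-k$ for $\eta<1$, and $\mathcal V$ is strictly decreasing. Such a $k$ exists unless all the ranks agree: when $d<d'$, take $k=d-1$.

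At $\eta=1$ the spectrum is that of $\Sigma'$. As $\eta\downarrow0$ it tends to the spectrum of $\Sigma$ followed by $d'-d$ zeros, because $r_{d-1}=1$. Zero eigenvalues drop out of (1), so by dominated convergence the variance tends to $\mathcal V(\Sigma)$. This proves the ridgeless case, including strictness.

To treat a positive ridge, we replace it by many weak features.

**Lemma 4.** *For any $\Sigma\succ0$, $\lambda\ge0$ and $\kappa>0$,*
$$\lim_{M\to\infty}\mathcal V\big(\Sigma\oplus\tfrac\kappa MI_M,\ \lambda\big)=\mathcal V(\Sigma,\lambda+\kappa/n).$$

*Proof.* Let $W$ be an $n\times n$ standard Wishart matrix with $M$ degrees of freedom, independent of $X$. Put $H=K+\frac\kappa MW+n\lambda I$. The variance on the left is the mean of

$$\operatorname{Tr}\Big[H^{-2}\Big(X\Sigma X^\top+\frac{\kappa^2}{M^2}W\Big)\Big].$$

Since $W/M\to I$ in probability, this converges in probability to the trace defining the right side. For $\kappa/M\le a_1$ it is at most $a_1\operatorname{Tr}H^{-1}\le(a_1/\kappa)\operatorname{Tr}(W/M)^{-1}$. Each diagonal entry of $(W/M)^{-1}$ has the law of $M/\chi^2_{M-n+1}$, so this upper bound is bounded in $L^2$ for large $M$. Uniform integrability gives the claim. $\square$

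**Positive ridge.** If $\lambda>0$, the hypothesis at $k=d$ forces $\lambda'>0$ and $d'\le d$. So all remaining cases have $\lambda'>0$. Define

$$\Sigma'_M=\Sigma'\oplus\frac{n\lambda'}{M+d}I_{M+d}.$$

Let $\Sigma_M=\Sigma\oplus\frac{n\lambda}MI_M$ if $\lambda>0$, and $\Sigma_M=\Sigma$ otherwise. For large $M$ the appended eigenvalues are the smallest ones, and $r_k(\Sigma_M)\le r_k(\Sigma'_M)$ for every $k$:

- If $k<d'$, the two sides equal $r_k(\Sigma,\lambda)$ and $r_k(\Sigma',\lambda')$.
- If $d'\le k<d$, the left side does not depend on $M$, and the right side exceeds $M$.
- If $k\ge\max(d,d')$, the left side is at most $(d+M-k)_+$, and the right side is $(d'+d+M-k)_+$.

The ridgeless case gives $\mathcal V(\Sigma_M)\ge\mathcal V(\Sigma'_M)$. Let $M\to\infty$ and apply Lemma 4. $\square$

### A.6 Proof of Theorem 1

**Part (i).** Condition (C) gives $r_k(\Sigma_0)\le r_k(\Sigma)$ for $k<d_0$. For $k\ge d_0$ we have $r_k(\Sigma_0)=0$, while $r_{d_0}(\Sigma)>0$. The strict form of Theorem 2 applies.

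**Part (ii).** Suppose first that $\lambda>0$. By Cauchy interlacing, the ordered eigenvalues of $\Sigma_0$ satisfy $a_i^0\le a_i$. For $k<d_0$ this gives

$$\tau+\sum_{i>k}a_i^0=\operatorname{Tr}\Sigma-\sum_{i\le k}a_i^0\ge\sum_{i>k}a_i .$$

Together with $a^0_{k+1}\le a_{k+1}$, this shows $r_k(\Sigma,\lambda)\le r_k(\Sigma_0,\lambda+\tau/n)$. For $k\ge d_0$ the right side is infinite. Theorem 2 now gives the inequality. The case $\lambda=0$ follows by monotone convergence as $\lambda\downarrow0$.

**Sharpness.** Fix $\Sigma_0$ and $\tau>0$. Take $\Sigma=\Sigma_0\oplus\frac\tau MI_M$ and $G=\{I_{d_0}\oplus\pm I_M\}$. The variance is strictly decreasing in the ridge parameter, so Lemma 4 gives

$$\lim_{M\to\infty}\mathcal V(\Sigma,\lambda)=\mathcal V(\Sigma_0,\lambda+\tau/n)<\mathcal V(\Sigma_0,\lambda+c\tau/n).$$

The inequality with $c\tau$ in place of $\tau$ therefore fails for large $M$. $\square$

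### A.7 Proof of Theorem 4

Put $m=d_c$ and $\bar\sigma=(\sigma_c+\sigma_w)/2$. The matrix $\Sigma$ has $m$ eigenvalues $\sigma_c$ and $d-m$ eigenvalues $\sigma_w$. The matrix $\Sigma_0$ has $m$ eigenvalues $\bar\sigma$ and $d_0-m$ eigenvalues $\sigma_w$. Each is thus a multiple of $\Lambda_\varepsilon=I_m\oplus\varepsilon I_{D-m}$, with $(D,\varepsilon)=(d,\sigma_w/\sigma_c)$ and $(d_0,\sigma_w/\bar\sigma)$ respectively.

Split the standard Gaussian matrix $Z=(Z_c,Z_w)$ and the test vector $z=(z_c,z_w)$ accordingly. We use two standard moments of a $k\times k$ standard Wishart matrix $W$ with $\nu$ degrees of freedom (von Rosen, 1988):

$$\mathbb EW^{-1}=\frac{I}{\nu-k-1}\quad(\nu\ge k+2),\qquad\mathbb E\operatorname{Tr}W^{-2}=\frac{k(\nu-1)}{(\nu-k)(\nu-k-1)(\nu-k-3)}\quad(\nu\ge k+4).$$

**Part (i).** For $k<m$,

$$r_k(\Sigma)=m-k+(d-m)\frac{\sigma_w}{\sigma_c},\qquad r_k(\Sigma_0)=m-k+(d_0-m)\frac{\sigma_w}{\bar\sigma}.$$

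For $m\le k<d_0$ the ranks are $d-k$ and $d_0-k$. So the stated inequality is exactly (C), and Theorem 1(i) applies.

**Part (ii).** Write $Z=W^{1/2}O$ with $W=ZZ^\top$. The matrix $O=(O_c,O_w)$ has uniformly distributed orthonormal rows and is independent of $W$. With $M_k=O\Lambda_\varepsilon^kO^\top$,

$$\mathcal V(\Lambda_\varepsilon)=\mathbb E\operatorname{Tr}\big[W^{-1}M_1^{-1}M_2M_1^{-1}\big]=\frac1{D-n-1}\,\mathbb E\sum_\mu\frac{\mu+\varepsilon^2(1-\mu)}{(\mu+\varepsilon(1-\mu))^2},$$

where $\mu$ runs over the $n$ eigenvalues of $O_cO_c^\top$. Each of the $n-m$ zero eigenvalues contributes $1$. Every other term is at most $1/\mu$ and tends to $1/\mu$ as $\varepsilon\to0$.

The block $O_c$ is a corner of a Haar orthogonal matrix. It therefore has the law of $Y_1(Y^\top Y)^{-1/2}$, where $Y$ is a standard Gaussian $D\times m$ matrix and $Y_1$ consists of its first $n$ rows. Hence

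$$\mathbb E\sum_{\mu>0}\frac1\mu=\mathbb E\operatorname{Tr}\big[(Y_1^\top Y_1)^{-1}Y^\top Y\big]=m+\frac{m(D-n)}{n-m-1}.$$

Dominated convergence gives

$$1+\mathcal V(\Lambda_\varepsilon)\to\frac{n-1}{n-m-1}\Big(1+\frac{n-m}{D-n-1}\Big). \tag{10}$$

Subtracting the case $D=d$ from the case $D=d_0$ gives the limit of $\Delta_V$.

For the bias, choose $\alpha$ in (7) to be the minimum-norm solution of $Z_c^\top\alpha=z_c$. It is independent of $(Z_w,z_w)$ and has $\mathbb E\|\alpha\|^2=m/(n-m-1)$. Thus

$$\mathcal E\le\varepsilon(D-m)\Big(1+\frac m{n-m-1}\Big)\to0 .$$

By (8), the expected bias is at most $\|\beta\|^2\mathcal E$, so it vanishes.

**Part (iii), variance.** Let $K_0=Z_cZ_c^\top$, $W=Z_wZ_w^\top$ and $K_\varepsilon=K_0+\varepsilon W$. The resolvent identity gives

$$\operatorname{Tr}\big[K_\varepsilon^{-2}(K_0+\varepsilon^2W)\big]=\operatorname{Tr}K_0^{-1}-\varepsilon\operatorname{Tr}\big[K_\varepsilon^{-1}WK_0^{-1}\big]-\varepsilon(1-\varepsilon)\operatorname{Tr}\big[K_\varepsilon^{-2}W\big].$$

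The last two traces are bounded in absolute value by $\|K_0^{-1}\|^2\operatorname{Tr}W$, which is integrable because $m\ge n+4$. By dominated convergence,

$$\mathcal V(\Lambda_\varepsilon)=\frac n{m-n-1}-\frac{2\varepsilon(D-m)\,n(m-1)}{(m-n)(m-n-1)(m-n-3)}+o(\varepsilon).$$

Since $\sigma_w/\bar\sigma=2\sigma_w/\sigma_c+o(\sigma_w)$ and $(d-m)-2(d_0-m)=d+m-2d_0$, the expansion of $\Delta_V$ follows.

**Part (iii), bias.** Let $b_c$ and $b_w$ be the values of $b_j$ on the strong and weak coordinates of $\Lambda_\varepsilon$. Divide (2) by $a_j=\varepsilon$ for a weak coordinate, let $\varepsilon\to0$, and compare with (1). This gives

$$\frac{b_w}\varepsilon\to L:=1+\mathcal V(I_m)=1+\frac n{m-n-1}.$$

By (8), $d\mathcal E/d\varepsilon=(D-m)b_w/\varepsilon$. Also $\mathcal E\to m-n$ as $\varepsilon\to0$. Hence $\mathcal E=m-n+(D-m)L\varepsilon+o(\varepsilon)$. The identity $mb_c+(D-m)b_w=\mathcal E$ then gives $b_c=1-n/m+o(\varepsilon)$.

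The projection of $\beta$ on the strong eigenspace has squared norm $\|\beta_c\|^2/2$ for $\Sigma$, and $\|\beta_c\|^2$ for $\Sigma_0$. The bias is homogeneous of degree one in the covariance, so

$$\mathbb EB_X(\hat\beta)=\frac{\|\beta_c\|^2}2\,\sigma_c\Big(1-\frac nm\Big)+\Big(\|\beta\|^2-\frac{\|\beta_c\|^2}2\Big)\sigma_wL+o(\sigma_w),$$

$$\mathbb EB_X(\hat\beta_{\mathrm{inv}})=\|\beta_c\|^2\,\bar\sigma\Big(1-\frac nm\Big)+\big(\|\beta\|^2-\|\beta_c\|^2\big)\sigma_wL+o(\sigma_w).$$

Their difference is the stated expansion of $\Delta_B$.

**The dichotomy.** If $2d_0\le d+d_c$, then $(d_0-d_c)/(d-d_c)\le1/2$, and part (i) applies for every $n$ and $\sigma_w$. If $2d_0>d+d_c$ and $d_c\ge6$, then part (iii) gives $\Delta_V<0$ for each $2\le n\le d_c-4$ and all sufficiently small $\sigma_w$. $\square$
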